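# Accurate Subproblem Solves Can Slow Down Tensor Methods: Sharp Complexity of the Interpolation-Based Update without Pre-Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Hauser, Liu, Welzel and Zhu proposed AR$p$-Interp, a tensor method that judges each step against the decrease of the regularized model. For $p\ge3$ they left open whether it finds an $\varepsilon$-stationary point within the optimal $O(\varepsilon^{-(p+1)/p})$ evaluations. We settle this question for the method without pre-rejection.

Let $\tau$ be the effective tolerance on the model gradient. For every $p\ge3$, every prescribed initial regularization parameter, and small $\varepsilon$ and $\tau/\varepsilon$, we construct a function of three variables on which the method takes $\Omega(\min\{\varepsilon^{-2},\tau^{-1}\varepsilon^{-1/p}\})$ iterations, whichever subproblem solver is used. Its optimality gap and the Lipschitz constants of its first $p$ derivatives are bounded independently of $\varepsilon$ and $\tau$. On this function class we prove a matching upper bound when the subproblem solver is cubic regularization, stopped as soon as the tolerance is met. Loose solves of this kind give the optimal rate, whereas exact global solves give only the rate of steepest descent. If only the third derivative is assumed Lipschitz, AR3-Interp with exact solves can drive the gradient norm to infinity on a function that is bounded below.

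## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be smooth, possibly nonconvex and bounded below. We seek a point with $\|\nabla f(x)\|<\varepsilon$. At an iterate $x_k$, the adaptive regularization method AR$p$ forms the Taylor polynomial $t_k$ of degree $p$ and obtains a step $s_k$ by approximately minimizing

$$m_k(s)=t_k(s)+\frac{\sigma_k}{p+1}\|s\|^{p+1}.$$

The standard method, AR$p$-Simple, compares the decrease of $f$ with that of $t_k$. It needs $O(\varepsilon^{-(p+1)/p})$ evaluations when $\nabla^pf$ is Lipschitz [2]. The variant AR$p$-Interp, which performed better in the experiments of [6], uses

$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(0)-m_k(s_k)}.\tag{1}$$

For $p=2$ and exact global solves this change is harmless, because then $m_k(0)-m_k(s_k)\ge\sigma_k\|s_k\|^3/6$ [9]. No such inequality holds for $p=3$.

**Example 1.1.** Let $z=(0,1)$, $e=(1,1)$ and $\mu>0$. The function

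$$m(s)=\tfrac14(\|s-z\|^2-1)^2+\tfrac\mu2\|s-e\|^2$$

is an AR3 model with $\sigma=1$, and its global minimizer is $e$. The Taylor decrease there is $1+\mu$, but the model decrease is only $\mu$. For small $\mu$, a nearly level circular valley joins $0$ to $e$. The ratio (1) therefore accepts a long step that hardly reduces the objective.

We show that this can happen at every iteration, and we determine what it costs.

**Existing literature.** The interpolation-based update was designed for $p=2$ by Gould, Porcelli and Toint [7] and extended to all orders in [6]. Section 3.1 of [6] describes the extension as convergent and notes that the optimal rate has been proved for $p\ge3$ only for the simple update. The recent bound of Kabgani and Ahookhosh [8] for exact tensor steps uses a fixed regularization strictly above a majorization constant, so it does not cover (1).

As far as we know, the best previous lower bound for AR$p$-Interp is the $\Omega(\varepsilon^{-(p+1)/p})$ bound that holds for all methods [3]. The slow examples for AR$p$ in [5, 10] have the same exponent. Cartis, Gould and Toint [4] showed that Newton's method can be essentially as slow as steepest descent. We borrow their strategy of prescribing the iterates and joining local pieces into one objective. Welzel et al. [11] showed that global model minimizers can reduce the local order of convergence, and that a different local minimizer restores it. In our examples no choice of minimizer helps.

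**Contributions.** All results concern AR$p$-Interp without pre-rejection.

- For $p=3$, a Lipschitz third derivative and a lower bound on $f$ do not ensure convergence with exact solves. In our example each step is the only admissible one. It is also a global model minimizer and is persistent in the sense of [6] (Theorem 2.1).
- For every $p\ge3$, with the first $p$ derivatives Lipschitz and $\varepsilon,\tau/\varepsilon$ small, we prove the lower bound $\Omega(\min\{\varepsilon^{-2},\tau^{-1}\varepsilon^{-1/p}\})$. One function on $\mathbb R^3$ works for all subproblem solvers (Theorem 3.1).
- On the same class, we prove a matching upper bound in every dimension for the nested AR2 solver of [6], stopped at its first admissible iterate (Theorem 4.2). This gives the optimal rate for a fixed positive relative tolerance and for the absolute tolerance $\varepsilon/10$.

### 1.1 The algorithmic framework

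Fix $\varepsilon_{\rm sub},\theta\ge0$. We call a step $s$ *admissible* if

$$m_k(s)<m_k(0)\quad\text{and}\quad\|\nabla m_k(s)\|\le\max\{\varepsilon_{\rm sub},\theta\|s\|^p\}.\tag{TC}$$

The cases $\theta=0$ and $\varepsilon_{\rm sub}=0$ are the absolute and relative conditions of [6]. The *effective tolerance* is

$$\tau=\max\{\varepsilon_{\rm sub},\theta\varepsilon\},$$

and we speak of *exact solves* when $\varepsilon_{\rm sub}=\theta=0$.

While $\|\nabla f(x_k)\|\ge\varepsilon$, the method computes an admissible $s_k$ and the ratio (1). We use only the following properties of its update [6, Procedure 3.2].

- **(U1)** If $\rho_k\ge\eta_1$, then $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}\in[\sigma_{\min},\sigma_k]$. If also $\rho_k<\eta_2$, then $\sigma_{k+1}=\sigma_k$.
- **(U2)** If $\rho_k<\eta_1$, then $x_{k+1}=x_k$ and $\sigma_{k+1}\in[\gamma_2\sigma_k,\gamma_{\max}\sigma_k]$.

Iterations of type (U1) are *successful*. Each costs one function evaluation and one derivative evaluation.

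### 1.2 Preliminaries

**Parameter settings.** The parameters $0<\eta_1<\eta_2<1$, $1<\gamma_2<\gamma_{\max}$ and $\sigma_0\ge\sigma_{\min}>0$ are arbitrary and fixed before the objective is chosen. Arithmetic is exact and there are no iteration limits.

**Structure of the paper.** Section 2 gives the nonconvergent example. Sections 3 and 4 prove the lower and upper bounds. Appendix A constructs the valley used in Section 3.

**Notation and definitions.** Norms are Euclidean. We write $(f,x_0)\in\mathcal F_p(L)$ if $\nabla^jf$ is $L$-Lipschitz for $1\le j\le p$ and $f(x_0)-\inf f\le L$. The positive constants $c$ and $C$ may change from line to line. A *cutoff* is a compactly supported $C^\infty$ function with values in $[0,1]$.

## 2 Failure of convergence with exact solves

Following [6], a model minimizer is *persistent* if it continues to a continuous curve of local minimizers as $\sigma$ increases to infinity.

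**Theorem 2.1.** *There are $x_0\in\mathbb R^2$ and $f\in C^\infty(\mathbb R^2)$, bounded below and with Lipschitz third derivative, such that AR3-Interp with exact solves and any $\varepsilon\le2\sigma_0$ satisfies*

$$\|\nabla f(x_k)\|\ge2^{k+1}\sigma_0\qquad\text{for all }k\ge0.$$

*Every iteration is successful and has exactly one admissible step. This step is the global minimizer of the model and is persistent.*

*Proof.* By scaling $f$ we may assume $\sigma_0=1$. Put $\bar\rho=(\eta_1+\eta_2)/2$ and

$$\ell_k=4^k,\quad\mu_k=64^{-k},\quad x_k=(\ell_k/3,\,0),\quad z_k=x_k+\big((\ell_k+8^{-k})/2,\ 2\ell_k\big).$$

Let $R_k=\|x_{k+1}-z_k\|$. Since $x_{k+1}-x_k=(\ell_k,0)$, we have $R_k\ge2\ell_k$ and $\|x_k-z_k\|^2-R_k^2=2^{-k}$. Define

$$P_k(y)=\tfrac14(\|y-z_k\|^2-R_k^2)^2+\tfrac{\mu_k}2\|y-x_{k+1}\|^2.$$

Then $P_k\ge0$, $P_k(x_{k+1})=0$ and $P_k(x_k)=\frac34 4^{-k}$. The second component of $\nabla P_k(x_k)$ is $-2^{k+1}$.

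Let $\chi$ be a cutoff equal to $1$ near the origin and supported in the disc of radius $1/10$. Set

$$f(y)=\sum_{k\ge0}\chi\Big(\frac{y-x_k}{\ell_k}\Big)\Big(P_k(y)+\big(\bar\rho-\tfrac34\big)4^{-k}\Big).$$

The supports are disjoint and locally finite, so $f$ is smooth and $f\ge-3/4$. On the $k$th support, $\nabla^jP_k=O(\ell_k^{4-j})$ for $0\le j\le4$. Hence $\nabla^4f$ is bounded.

*The iterates.* The leading form of $P_k$ is $\frac14\|y\|^4$. The model at $x_k$ with $\sigma=1$ therefore equals $P_k(x_k+s)$ plus a constant. A stationary point $y$ of $P_k$ satisfies

$$(\|y-z_k\|^2-R_k^2+\mu_k)(y-z_k)=\mu_k(x_{k+1}-z_k).$$

Thus $y-z_k=\lambda(x_{k+1}-z_k)$, where

$$(\lambda-1)\big(R_k^2\lambda(\lambda+1)+\mu_k\big)=0.$$

If $\lambda\ne1$, then $\lambda<0$ and $P_k(y)>\mu_kR_k^2/2\ge2\cdot4^{-k}>P_k(x_k)$. So $x_{k+1}-x_k$ is the only admissible step. Since $f(x_k)=\bar\rho\,4^{-k}$, we get $\rho_k=\bar\rho$. By (U1) the step is accepted and $\sigma_{k+1}=1$.

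*Persistence.* Write $z=z_k-x_k$ and $e=x_{k+1}-x_k$. Up to a constant, the model with parameter $\sigma\ge1$ is $\Psi(s,\|s\|^2)$, where

$$\Psi(s,\xi)=\tfrac14(\xi-2z^\top s+2^{-k})^2+\tfrac{\sigma-1}4\xi^2+\tfrac{\mu_k}2(\xi-2e^\top s+\ell_k^2).$$

This function is convex. On the convex set $\{\xi\ge\|s\|^2\}$ it is coercive, uniformly in $\sigma$. As $z$ and $e$ are linearly independent, $\nabla_s\Psi$ never vanishes. The minimizers over this set therefore form a nonempty convex subset of the paraboloid $\xi=\|s\|^2$, which must be a single point.

So the model has a unique global minimizer for each $\sigma\ge1$. As a function of $\sigma$ it is bounded and has a closed graph, and is therefore continuous. ∎

The Hessians in this example are unbounded. The next section shows what happens when all derivatives up to order $p+1$ are controlled.

## 3 A lower bound for every subproblem solver

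**Theorem 3.1.** *Let $p\ge3$. There are $L,c>0$, depending only on $p,\sigma_0,\eta_1,\eta_2$, with the following property. If $0<\varepsilon\le c$ and $0\le\tau\le c\varepsilon$, there is $(f,x_0)\in\mathcal F_p(L)$ with $f\in C^\infty(\mathbb R^3)$ on which AR$p$-Interp performs at least*

$$c\min\{\varepsilon^{-2},\ \tau^{-1}\varepsilon^{-1/p}\}$$

*successful iterations, for every choice of admissible steps. Here $1/0=\infty$.*

The proof uses a helical valley along which the Taylor remainder cancels the regularization term to high order. A very small perturbation then steers the method along the helix in steps of length about $\varepsilon^{1/p}$.

### 3.1 A valley that cancels the regularization

Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $y=(z,w)$. For $h\in[0,1]$ let $\Gamma(u)=(e^{iu},hu)$, and introduce coordinates $u$ and $\zeta=(a,b)$ by

$$y=\big(\sqrt{1+a-b^2}\,e^{iu},\ hu+b\big).\tag{2}$$

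These are analytic coordinates near $\Gamma(0)$, and they depend analytically on $h$. For $h>0$ they are coordinates on a thin tube around the whole helix. The screw motions $(z,w)\mapsto(e^{i\alpha}z,w+h\alpha)$ are isometries that shift $u$ and preserve $\zeta$.

In this section and in the appendix, the *model* of a function at $x$ means its Taylor polynomial of degree $p$ at $x$ plus $\|y-x\|^{p+1}/(p+1)$, viewed as a function of $y$.

**Lemma 3.2.** *For every $p\ge3$ there are $h\in(0,1]$, constants $c,r_0>0$ and a polynomial $\Phi(\zeta)$ with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)\succ0$, such that the model $M$ of $y\mapsto\Phi(\zeta(y))$ at $\Gamma(0)$ has the following properties.*

1. *With $r=\|y-\Gamma(0)\|$, we have $M(y)\ge c(\|\zeta\|^2+r^{2p})$ for $r\le r_0$, and $M(y)\ge cr^{p+1}$ for $r\ge r_0$.*
2. *The function $\psi(u)=M(\Gamma(u))$ satisfies $|\psi'(u)|\le Cu^{2p-1}$ for small $u\ge0$, and $\psi'(u)\le C|u|^{2p-1}$ for small $u<0$.*

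The proof is given in Appendix A. Note that $r_0$ can be decreased at the cost of decreasing $c$.

Multiply $\Phi$ by a cutoff in $\zeta$ that equals $1$ near $0$ and has small support, and extend by zero outside the tube. This gives a smooth $F\ge0$ on $\mathbb R^3$ that is invariant under the screw motions. Its derivatives of each order are bounded, and $\|\nabla F\|\ge c_1\|\zeta\|$ near the helix for some $c_1>0$.

Let $M_x$ be the model of $F$ at $x$, and put $D(x,y)=M_x(y)-F(y)$. The integral form of the Taylor remainder gives, for derivatives in $(x,y)$ and $\|y-x\|\le1$,

$$\nabla D=O(\|y-x\|^p),\qquad\nabla^2D=O(\|y-x\|^{p-1}).\tag{3}$$

Direct differentiation gives, for all $x$ and $y$,

$$\nabla_xM_x(y)=\tfrac1{p!}\nabla^{p+1}F(x)[y-x]^p-\|y-x\|^{p-1}(y-x)=O(\|y-x\|^p).\tag{4}$$

By invariance, Lemma 3.2 applies at every point of the helix, and $D(\Gamma(u'),\Gamma(u))=\psi(u-u')$.

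### 3.2 Proof of Theorem 3.1

The regularization parameter will stay constant. After dividing $f,\sigma_0,\varepsilon,\varepsilon_{\rm sub}$ and $\theta$ by $\sigma_0$, which only changes constants, we may assume $\sigma_0=1$.

**Constants.** Let $\bar\rho=(\eta_1+\eta_2)/2$. Fix $0<\beta\le h/8$ so that

$$1-\frac{1-\bar\rho}{E}\in(\eta_1,\eta_2)\qquad\text{for all }E\in[(1-2\beta)^2,(1+2\beta)^2].\tag{5}$$

Two constants $K$ and $B$, depending only on $F$, are fixed in Step 2 below. A small $\kappa>0$ is chosen after them. Put

$$R=\varepsilon^{1/p},\quad\mu=\kappa^{-1}\max\{R^{2p-2},4^p\tau/R\},\quad\delta=\tfrac12\bar\rho\mu R^2,\quad N=\lfloor1/\delta\rfloor.$$

Given $\kappa$, a small enough $c$ in the theorem ensures

$$R^{2p-2}\le\kappa\mu,\qquad4^p\tau\le\kappa\mu R,\qquad\mu\le R^{p-1}\le\kappa.\tag{6}$$

Below, $O(\cdot)$ may depend on $K$ and $B$, but not on $\kappa,\varepsilon,\tau,k$ or the steps. The symbol $o(\cdot)$ refers to $\kappa\to0$ and is uniform in the other quantities. In particular $R^{2p}=o(\mu R^2)$.

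**The objective.** Let $v=w/h$. This is a linear function of $y$, equal to $u+b/h$ in the tube. Define the quadratics

$$Q_k(y)=\tfrac\mu2\big(v-(k+1)R\big)^2+(-1)^kKR^p(|z|^2-1).$$

The first term steers the step, and the second keeps the gradient large.

Let $\chi$ be a cutoff equal to $1$ on the ball of radius $h/4$ and supported in the ball of radius $h/3$. Let $S\colon\mathbb R\to[0,N]$ be a smooth staircase that equals $k$ on $[k-\frac13,k+\frac13]$ for $0\le k\le N$ and has derivative bounds independent of $N$. Set $x_0=\Gamma(0)$ and

$$f(y)=F(y)-\delta S(v/R)+\sum_{k=0}^N\chi\Big(\frac{y-\Gamma(kR)}R\Big)Q_k(y).$$

The $k$th support lies in $\{|v-kR|\le R/3\}$, so the supports are disjoint. On the $k$th support, (6) gives $\nabla^jQ_k=O(R^{p+1-j})$ for $0\le j\le p+1$. Also $\delta\le R^{p+1}$. Hence

$$\nabla^j(f-F)=O(R^{p+1-j})\quad(1\le j\le p+1),\qquad f(x_0)-\inf f\le N\delta+O(R^{p+1}).$$

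So $(f,x_0)\in\mathcal F_p(L)$ for a fixed $L$. On the open ball $\mathcal B_k$ of radius $hR/4$ about $\Gamma(kR)$ we have $f=F+Q_k-k\delta$.

**The induction.** We show for $0\le k\le N$ that the coordinates $(u_k,\zeta_k)$ of $x_k$ satisfy

$$|u_k-kR|\le\beta R,\qquad\|\zeta_k\|\le BR^p,\tag{7}$$

that $\sigma_k=1$, and that $\|\nabla f(x_k)\|>\varepsilon$. For $k=0$, the $z$-component of $\nabla f(x_0)$ has modulus $2KR^p$. This exceeds $\varepsilon$ because we will take $K\ge1$.

Assume the claim for some $k<N$, so that $x_k\in\mathcal B_k$. Let $s$ be any admissible step and put $y=x_k+s$. Since $Q_k$ is quadratic, the shifted model is

$$m(y):=m_k(y-x_k)+k\delta=F(y)+D(x_k,y)+Q_k(y).$$

Put $E=(v(x_k)/R-k-1)^2$. By (7),

$$|\sqrt E-1|\le\beta+o(1),\qquad m(x_k)=\tfrac12\mu R^2(E+o(1)).\tag{8}$$

*Step 1: the step has length at most $4R$.* Let $r=\|y-\Gamma(u_k)\|$. By (4) and (7),

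$$|M_{x_k}(y)-M_{\Gamma(u_k)}(y)|=O(R^pr^p+R^{2p}).$$

If $r\ge r_0$, Lemma 3.2 gives $m(y)\ge cr^{p+1}-O(R^pr^p)>m(x_k)$, contradicting (TC). So $r<r_0$. Taking $r_0$ small, $y$ lies in the tube and has coordinates $(u,\zeta)$. Now $m(y)<m(x_k)$ and $|z|^2-1=a-b^2$ give

$$c(\|\zeta\|^2+r^{2p})+\tfrac\mu2(v-(k+1)R)^2\le\tfrac12\mu R^2(E+o(1))+O(R^pr^p+R^p\|\zeta\|).$$

By Young's inequality, the last term is at most $\frac c2(\|\zeta\|^2+r^{2p})+O(R^{2p})$. Therefore

$$\|\zeta\|=O(\sqrt\mu\,R)=o(R),\qquad|v-(k+1)R|\le(1+\beta+o(1))R.$$

It follows that $|u-u_k|\le(2+2\beta+o(1))R$. Since $\|\Gamma'\|\le\sqrt2$, we obtain $\|s\|\le4R$. Then (TC) and (6) yield

$$\|\nabla m(y)\|\le4^p\tau\le\kappa\mu R.\tag{9}$$

*Step 2: the trial point is close to the helix.* By (3), (6) and (9), there is a constant $C_1$, independent of $K$ and $B$, such that

$$\|\nabla m(y)\|+\|\nabla_yD(x_k,y)\|+2\mu R/h\le C_1R^p.\tag{10}$$

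Moreover, $\|\nabla Q_k(y)\|\le2\mu R/h+3KR^p$. Hence

$$c_1\|\zeta\|\le\|\nabla F(y)\|\le(C_1+3K)R^p.$$

We fix $K=C_1+1$ and $B=(C_1+3K)/c_1$. Then $\|\zeta\|\le BR^p$.

*Step 3: the trial point is close to $\Gamma((k+1)R)$.* Differentiate $m$ along the vector field $V(y)=(iz,h)$, which generates the screw motions. The derivatives of $F$ and $|z|^2$ vanish and that of $v$ is $1$. Thus

$$V(y)^\top\nabla m(y)=\mu(v-(k+1)R)+V(y)^\top\nabla_yD(x_k,y).$$

Replacing $(x_k,y)$ by $(\Gamma(u_k),\Gamma(u))$ moves each point by $O(R^p)$. By (3), this changes the last term by $O(R^{2p-1})=o(\mu R)$. Since $V(\Gamma(u))=\Gamma'(u)$, (9) gives

$$\mu(v-(k+1)R)=-\psi'(u-u_k)+o(\mu R).$$

The upper bound on $\psi'$ in Lemma 3.2 holds for both signs of $u-u_k$. It implies $v\ge(k+1)R-o(R)$, and so $u>u_k$. The two-sided bound now applies and shows that both $v$ and $u$ equal $(k+1)R+o(R)$. So $y$ satisfies (7) with $k+1$ in place of $k$, and $y\in\mathcal B_{k+1}$.

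*Step 4: the step is accepted and the gradient stays large.* By (3) and Lemma 3.2,

$$D(x_k,y)=\psi(u-u_k)+O(R^{2p})=O(R^{2p}).$$

Also $F(y)=O(R^{2p})$. Hence

$$m(y)=o(\mu R^2),\qquad f(y)=-(k+1)\delta+\tfrac12\mu R^2(1+o(1)).$$

Together with (8) and $f(x_k)=m(x_k)-k\delta$, this gives

$$\rho_k=\frac{E-1+\bar\rho}{E}+o(1).$$

By (5), $\rho_k\in(\eta_1,\eta_2)$ for small $\kappa$. So $x_{k+1}=y$ and $\sigma_{k+1}=1$. Finally,

$$\nabla f(y)=\nabla m(y)-\nabla_yD(x_k,y)+\nabla(Q_{k+1}-Q_k)(y).$$

The $z$-component of the last term has modulus $4K|z|R^p\ge3KR^p$. By (10), $\|\nabla f(y)\|\ge(3K-C_1)R^p>\varepsilon$. This completes the induction.

The method therefore performs at least $N\ge1/(2\delta)$ successful iterations, where

$$\delta=\frac{\bar\rho}{2\kappa}\max\{\varepsilon^2,\ 4^p\tau\varepsilon^{1/p}\}.\qquad∎$$

**Remark 3.3.** The same construction with $\bar\rho=2$ and small $\beta$ gives $\rho_k>1$ at every step. So the bound holds for any rule that accepts the step and keeps $\sigma_k=\sigma_0$ whenever $f(x_k+s_k)\le m_k(s_k)$. This is the test that Nesterov and Polyak [9] use for $p=2$. For $p\ge3$, that test alone does not ensure the optimal rate.

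## 4 A matching upper bound under early termination

Global model minimizers satisfy (TC) for all tolerances. By Theorem 3.1 with $\tau=0$, no analysis that uses only (TC) can give a bound better than $O(\varepsilon^{-2})$, even for $\theta=100$. A better bound must use how the solver reaches its answer.

### 4.1 The inner solver

As in [6], we apply AR2-Simple to $m_k$, starting at $0$. Its parameters $\tilde\sigma_0\ge\tilde\sigma_{\min}>0$, $\tilde\eta\in(0,1)$, $\tilde\gamma>1$ and $\tilde\theta\ge0$ are fixed.

At an inner iterate $v$, let $\tilde t$ be the quadratic Taylor polynomial of $m_k$ and let $\tilde m(d)=\tilde t(d)+\tilde\sigma\|d\|^3/3$. The trial step $d$ must satisfy

$$\tilde m(d)\le\min_{\alpha\ge0}\tilde m(-\alpha\nabla m_k(v)),\qquad\|\nabla\tilde m(d)\|\le\max\{\varepsilon_{\rm sub}/2,\tilde\theta\|d\|^2\}.\tag{11}$$

Any global minimizer of $\tilde m$ does so. The step is accepted if

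$$m_k(v)-m_k(v+d)\ge\tilde\eta\big(\tilde t(0)-\tilde t(d)\big),$$

and the next parameter then lies in $[\tilde\sigma_{\min},\tilde\sigma]$. Otherwise $\tilde\sigma$ is multiplied by $\tilde\gamma$. The solver returns its *first* iterate that satisfies (TC).

In this section, constants depend only on $p$, $L$, the fixed outer and inner parameters, and an upper bound $\bar\theta$ on $\theta$. Write $\omega(r)=\max\{\varepsilon_{\rm sub},\theta r^p\}$.

The solver keeps moving only while the model gradient exceeds $\omega$, so it cannot travel far along a level valley. We turn this into a bound by comparing decrease with path length, a device familiar from convergence proofs for descent methods [1].

**Lemma 4.1.** *Let $p\ge3$, $(f,x_0)\in\mathcal F_p(L)$ and $\tau>0$. Then $\sigma_k\le C$ for all $k$. At each outer iteration the inner solver terminates, and with $r=\|s_k\|$,*

$$m_k(0)-m_k(s_k)\ge c\max\big\{\varepsilon^2,\ \min\{r^3,r\,\omega(r)\}\big\}.$$

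*Proof.* If $\sigma_k\ge L/p!$, Taylor's theorem gives $f(x_k+s)\le m_k(s)$, and so $\rho_k\ge1$. By (U1) and (U2), $\sigma_k\in[\sigma_{\min},C]$.

We have $\|\nabla f(x_k)\|^2\le2L(f(x_k)-\inf f)\le2L^2$ and $\|\nabla^jf\|\le L$ for $2\le j\le p$. Hence $\{m_k\le m_k(0)\}$ lies in a ball about $0$ of bounded radius. The first three derivatives of $m_k$ are uniformly bounded on this ball enlarged by one.

The gradient of $m_k$ is nonzero at every nonfinal inner iterate. So (11) implies

$$\tilde t(0)-\tilde t(d)>\tilde\sigma\|d\|^3/3.$$

For large $\tilde\sigma$ this forces $\|d\|\le1$. Since then $|m_k(v+d)-\tilde t(d)|\le C\|d\|^3$, it also forces acceptance. Thus $\tilde\sigma\in[\tilde\sigma_{\min},C]$, and every run of rejections is finite.

Let $v_0=0,v_1,\dots$ be the accepted iterates. Put $d_j=v_j-v_{j-1}$ and $\Delta_j=m_k(v_{j-1})-m_k(v_j)$. The acceptance test, Taylor's theorem and (11) give

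$$\Delta_j\ge c\|d_j\|^3,\qquad\|\nabla m_k(v_j)\|\le C\|d_j\|^2+\varepsilon_{\rm sub}/2.$$

Taking a small constant $\alpha$ in (11) also gives $\Delta_1\ge c\|\nabla f(x_k)\|^2\ge c\varepsilon^2$.

If $j\ge1$ and $v_j$ is not returned, then $\|\nabla m_k(v_j)\|>\omega(\|v_j\|)\ge\varepsilon_{\rm sub}$. Therefore

$$\|d_j\|^2\ge c\,\omega(\|v_j\|),\qquad\Delta_j\ge c\,\omega(\|v_j\|)\,\|d_j\|.\tag{12}$$

Since $m_k(0)-m_k(v_j)\ge\Delta_1$, we have $\|v_j\|\ge c\varepsilon^2$. As $\tau>0$, (12) bounds the nonfinal decreases away from zero. So the solver stops at some $v_J=s_k$.

If $\|d_J\|\ge r/2$, then $\Delta_J\ge cr^3$. Otherwise $\|v_{J-1}\|\ge r/2$. Because $\omega$ is nondecreasing, (12) then gives

$$\sum_{j=1}^{J-1}\Delta_j\ge c\sum_{j=1}^{J-1}\int_{\|v_{j-1}\|}^{\|v_j\|}\omega\ \ge\ c\int_0^{r/2}\omega\ \ge\ c\,4^{-p-1}r\,\omega(r).\qquad∎$$

### 4.2 The resulting complexity

**Theorem 4.2.** *Let $p\ge3$, let $(f,x_0)\in\mathcal F_p(L)$ in any dimension, and let $0<\varepsilon\le1$.*

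1. *Suppose that $\varepsilon_{\rm sub}\le\varepsilon/2$, $\theta\le\bar\theta$ and $\tau>0$. With the solver of Section 4.1, AR$p$-Interp stops within $C\min\{\varepsilon^{-2},\tau^{-1}\varepsilon^{-1/p}\}$ iterations.*
2. *With global model minimizers as steps, it stops within $C\varepsilon^{-2}$ iterations.*

*Proof.* Consider a successful iteration with $\|\nabla f(x_{k+1})\|\ge\varepsilon$, and let $r=\|s_k\|$. Taylor's theorem and (TC) give

$$\varepsilon\le(L/p!+\sigma_k+\theta)r^p+\varepsilon/2.$$

So $r\ge c\varepsilon^{1/p}$ and $\omega(r)\ge c\tau$. Since $\tau\le C\varepsilon$, we also have $r^3\ge c\varepsilon^{1+1/p}\ge c\tau\varepsilon^{1/p}$. By Lemma 4.1,

$$f(x_k)-f(x_{k+1})\ge c\max\{\varepsilon^2,\tau\varepsilon^{1/p}\}.$$

The total decrease is at most $L$, which bounds the number of successful iterations. By (U2) and $\sigma_k\in[\sigma_{\min},C]$, the number of consecutive unsuccessful iterations is bounded by a constant. This proves part 1.

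For part 2, the bounds on $\sigma_k$ and on the derivatives of $m_k$ in Lemma 4.1 do not depend on the solver. Comparing $s_k$ with $-\alpha\nabla f(x_k)$ for a small constant $\alpha$ gives $m_k(0)-m_k(s_k)\ge c\varepsilon^2$. We conclude in the same way. ∎

Theorems 3.1 and 4.2 give the following worst-case iteration counts on $\mathcal F_p(L)$ as $\varepsilon\to0$, for every sufficiently large fixed $L$.

| Subproblem solution | Iterations |
|---|---|
| Section 4.1, fixed $\theta>0$ and $\varepsilon_{\rm sub}=0$ | $O(\varepsilon^{-(p+1)/p})$ |
| Section 4.1, $\theta=0$ and $\varepsilon_{\rm sub}=\varepsilon/10$ | $O(\varepsilon^{-(p+1)/p})$ |
| Section 4.1, $\theta=0$ and $\varepsilon_{\rm sub}=\varepsilon^\alpha$ with $\alpha>1$ | $\Theta(\varepsilon^{-\min\{2,\,\alpha+1/p\}})$ |
| Exact global minimizer | $\Theta(\varepsilon^{-2})$ |

**Remark 4.3.** We make no claim about the rate of AR$p$-Interp⁺, which adds the directional pre-rejection of [6]. If an exact step $s$ passes that test, the model is nonincreasing on the segment $[0,s]$. Its derivative along the segment is a polynomial of degree $p$ with leading coefficient $\sigma_k$. Equivalence of norms on polynomials then gives $m_k(0)-m_k(s)\ge c_p\sigma_k\|s\|^{p+1}$, which excludes the mechanism used here. On the other hand, pre-rejection can increase $\sigma_k$, so the proof of Lemma 4.1 does not apply either.

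## 5 Conclusions

For $p\ge3$, the worst-case rate of AR$p$-Interp on $\mathcal F_p(L)$ depends on how early the subproblem solver stops. The nested solver of Section 4.1 is optimal in order for tolerances scaled like those in [6]. If $\tau/\varepsilon\to0$, no solver retains that order, and from $\tau=\varepsilon^{2-1/p}$ downwards the method has no worst-case advantage over steepest descent.

An implementation that uses a high-accuracy or global subproblem solver can keep the optimal guarantee by measuring the predicted decrease with the Taylor polynomial, as in [2].

## Appendix A: Proof of Lemma 3.2

Near $\Gamma(0)$, (2) gives $b=w-h\arg z$ and $a=|z|^2+b^2-1$. The linear parts of these functions at $\Gamma(0)$ are

$$a_1=2\operatorname{Re}(z-1),\qquad b_1=w-h\operatorname{Im}z.$$

Both are $O(u^2)$ on the helix. For small $r$, uniformly in $h\in[0,1]$,

$$a-a_1=|z-1|^2+b^2\ge cr^2.\tag{13}$$

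### A.1 Cancellation along the helix

For a polynomial $G(\zeta)$, regarded as a function of $y$, let $\Lambda G(u)$ be the value at $\Gamma(u)$ of its Taylor polynomial of degree $p$ at $\Gamma(0)$. Parametrize the chord by $y(\lambda)=\Gamma(0)+\lambda(\Gamma(u)-\Gamma(0))$. Then $\Lambda G(u)$ is the sum of the coefficients of $\lambda^0,\dots,\lambda^p$ in $G(y(\lambda))$. Equivalently, it is the coefficient of $\lambda^p$ in $G(y(\lambda))/(1-\lambda)$.

On the chord $z=1+\lambda(e^{iu}-1)$ and $w=\lambda hu$. Expanding in $u$ gives

$$a=-\lambda(1-\lambda)u^2+O(u^4),\qquad b=\tfrac h6\lambda(1-\lambda)(1-2\lambda)u^3+O(u^5).$$

Both functions are analytic in $(\lambda,u)$, with $a$ even and $b$ odd in $u$.

For $i\ge2$ put $G_{2i}=a^i$ and $G_{2i+1}=a^{i-1}b$. Then $\Lambda G_n$ has the parity of $n$, and $\Lambda G_n(u)=\alpha_nu^n+O(u^{n+2})$, where

$$\alpha_{2i}=(-1)^p\binom{i-1}{p-i},\qquad\alpha_{2i+1}=(-1)^{p-1}\frac h6\left[\binom{i-1}{p-i}+2\binom{i-1}{p-i-1}\right].$$

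For $h>0$ these coefficients are nonzero whenever $p+1\le n\le2p-1$. All such $G_n$ have degree at least two in $\zeta$, because $p\ge3$.

Let $\ell(u)=u\sqrt{h^2+(2-2\cos u)/u^2}$. This function is odd and analytic near $0$, and $|\ell(u)|=\|\Gamma(u)-\Gamma(0)\|$. Call $G$ *flat* if

$$\Lambda G(u)+\frac{\ell(u)^{p+1}}{p+1}=O(u^{2p}).$$

If $G(0)=0$, then $G$ vanishes on the helix, so $\Lambda G=O(u^{p+1})$ by Taylor's theorem. Solving a triangular system, we find for $h>0$ unique coefficients $g_n$ such that

$$G^\flat=G+\sum_{n=p+1}^{2p-1}g_nG_n$$

is flat. The system decouples into its even and odd parts.

Restricted to the helix, the model of a flat polynomial is an analytic $O(u^{2p})$ term plus $(|\ell|^{p+1}-\ell^{p+1})/(p+1)$. The second term vanishes for $u\ge0$. For small $u<0$ it is nonnegative and nonincreasing. So every flat polynomial has property 2, and its model at $\Gamma(u)$ is at least $-Cu^{2p}$ for small $|u|$.

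Suppose now that $G^\flat$ has a nondegenerate minimum at $\zeta=0$, and let $M^\flat$ be its model. We have $\nabla(M^\flat-G^\flat)=O(r^p)$. Also $|u|,\|\zeta\|=O(r)$ and $\|y-\Gamma(u)\|=O(\|\zeta\|)$. Hence

$$M^\flat(y)\ge G^\flat(\zeta)+M^\flat(\Gamma(u))-C\|\zeta\|r^p.$$

By Young's inequality, for some $r_0>0$,

$$M^\flat(y)\ge c\|\zeta\|^2-C_0r^{2p}\qquad(r\le r_0).\tag{14}$$

It remains to obtain property 1 while preserving flatness. The argument depends on the parity of $p$.

### A.2 Even orders

Let $p\ge4$ be even. Take $h=1$ and $G=K_1\|\zeta\|^2+K_2a^{p/2}$ with $K_1,K_2>0$. Since $\Lambda G$ is even, the $g_n$ with odd $n$ do not depend on $K_1$ or $K_2$. The only correction that can be quadratic in $\zeta$ is $g_5ab$, for $p=4$. We can therefore fix $K_1$ so that $G^\flat$ has a nondegenerate minimum at $0$ for every $K_2$.

The tangent line $\{a_1=b_1=0\}$ consists of the points $(1+it,t)$ with $t\in\mathbb R$. On it, $b=t-\arctan t=O(t^3)$ and $a=t^2+b^2$, so $G_n=O(t^n)$. The Taylor polynomial of $G^\flat$ on this line is thus $K_1\pi(t)+K_2t^p$, where $\pi(t)=t^4+O(t^6)$ is a fixed polynomial of degree at most $p$. Fix $K_2$ so large that this expression is nonnegative for all $t$. Then $M^\flat>0$ on the tangent line except at $\Gamma(0)$.

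Put $\Phi=G^\flat+K_3\|\zeta\|^p$. Its model is

$$M=M^\flat+K_3(a_1^2+b_1^2)^{p/2},$$

and $\Phi$ is still flat. By (13), $r^{2p}\le C(|a|^p+|a_1|^p)$. So for $K_3\ge C(C_0+1)$, (14) gives

$$M\ge c\|\zeta\|^2-C(C_0+1)|a|^p+r^{2p}.$$

Since $p>2$, the local bound in property 1 follows after decreasing $r_0$, independently of $K_3$.

The set $\{r\ge r_0,\ M^\flat\le0\}$ is compact and misses the tangent line. A large $K_3$ therefore makes $M$ positive on $\{r\ge r_0\}$. As $M/r^{p+1}\to1/(p+1)$ for $r\to\infty$, the global bound follows.

### A.3 Odd orders

Let $p\ge3$ be odd and $q=(p+1)/2$. Take

$$G=\phi(a)+b^2,\qquad\phi(a)=\frac{(1+a)^q-1-qa}{p+1}.$$

Both $\Lambda G$ and $\ell^{p+1}$ are even, so only corrections with even $n$ occur. Their leading coefficients $\alpha_n$ do not depend on $h$. Hence the $g_n$ are analytic in $h$, including at $h=0$.

At $h=0$ we have $a=\|y\|^2-1$ and $b=w$. Then $G$ is a polynomial in $y$ with leading form $\|y\|^{p+1}/(p+1)$, so it equals its own model. Consequently the $g_n$ and $M^\flat-G^\flat$ all vanish at $h=0$. Joint analyticity in $h$ and $y$ gives

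$$\nabla(M^\flat-G^\flat)=O(hr^p),\qquad M^\flat(\Gamma(u))=O(hu^{2p}).$$

For small $h$ the minimum of $G^\flat$ at $0$ is uniformly nondegenerate. So (14) holds with $c$ and $r_0$ independent of $h$, and with $C_0=O(h)$.

Put $\nu=2^{-p-1}/(p+1)$ and $\Phi=G^\flat-\nu a^p$. Its model is $M=M^\flat-\nu a_1^p$, and $\Phi$ is still flat. Let $X=a-a_1\ge0$. Considering the cases $|a|\le X/2$ and $|a|>X/2$ gives

$$-a_1^p=(X-a)^p\ge2^{-p}X^p-2|a|^p.$$

With (13) and (14), we obtain

$$M\ge c\|\zeta\|^2-2\nu|a|^p+(c'-O(h))\,r^{2p}$$

for a constant $c'>0$. After decreasing $r_0$ independently of $h$, the local bound in property 1 holds for all small $h$.

For the global bound, first let $h=0$. Then

$$M=\phi(a)+w^2-\nu a_1^p,\qquad a=a_1+r^2,$$

and $\phi\ge0$ on $[-1,\infty)$ by convexity. If $a_1<0$, then $M>0$. If $a_1\ge0$ and $r>0$, then $a>0$ and $a_1\le\min\{a,2r\}\le\min\{a,2\sqrt a\}$. Hence

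$$a_1^p\le2^p\max\{a^2,a^q\}\le2^p(p+1)\phi(a),$$

and $M\ge\phi(a)/2>0$.

Since also $M/r^{p+1}\to1/(p+1)$ at infinity, $M/r^{p+1}$ has a positive infimum on $\{r\ge r_0\}$ when $h=0$. Changing $h$ alters $M$ by a polynomial of degree at most $p$ with coefficients $O(h)$. The infimum therefore stays positive for small $h>0$. Fixing such an $h$ completes the proof. ∎
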